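\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}
\mainmatter

\title{The Exact High-Probability Regret of Lipschitz Bandits in Euclidean Dimensions One to Three}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study bandit problems with arms in $[0,1]^d$, payoffs in $[0,1]$, and an $L$--Lipschitz mean-payoff function, where $L\geq1$. For the Euclidean norm and $d\leq3$, we prove that the smallest regret that can be guaranteed over $T$ rounds with probability $1-\delta$ is asymptotically equal to
\[
\left(\frac{(d+1)(d+2)}{4v_d}\,L^d\,T^{d+1}\ln\frac1\delta\right)^{1/(d+2)},
\]
whenever $\delta\to0$ and this quantity is $o(T)$. Here $v_d$ is the volume of the unit ball. The restriction on $d$ is necessary: the leading constant is strictly larger than this formula for every $d\geq4$, and for every $d\geq2$ in the supremum norm. For the Euclidean norm and $d\leq3$, we also determine, with its leading constant, the trade-off faced by a player who does not know which of two widely separated Lipschitz constants is the right one. The optimal strategy shares each observation among the arms according to a regularized optimal transport plan.
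\end{abstract}

\section{Introduction}

A player in a stochastic bandit problem chooses one arm per round and observes a noisy payoff for that arm only. The regret is the total mean payoff lost by not always choosing the best arm. When there is a continuum of arms, most of them are never tried, and the player must rely on the regularity of the mean-payoff function to transfer information from one arm to another.
\smallskip

\noindent
\textbf{Lipschitz bandits.}
This setting goes back to~\cite{Agr95} and was developed in~\cite{Kle04,KSU08,HOO}. For $L$--Lipschitz functions on $[0,1]^d$, the minimax expected regret has order $L^{d/(d+2)}T^{(d+1)/(d+2)}$; see Bubeck, Stoltz and Yu~\cite{BSY11}, and~\cite{OL26} for a recent treatment. The lower bounds hide a small peak on a flat background. The upper bound is obtained by running a finitely-armed strategy on a grid.

The authors of~\cite{BSY11} asked for the same performance without the knowledge of $L$, and obtained it for large $T$ under a bound on the Hessian. Without such an assumption, adaptation has a price~\cite{LC18,KLSZ19,Had19}. For $d=1$ and suitable ranges of the parameters, Hadiji~\cite{Had19} shows that an expected regret $B$ on smooth environments forces an expected regret $2^{-10}\,T\sqrt{L/B}$ on rougher ones. His upper bound is $412\,(\log_2B)^{3/2}\max\{B,T\sqrt{L/B}\}$.
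\smallskip

\noindent
\textbf{What orders of magnitude leave undecided.}
These results do not tell which environments are the hardest ones, nor how an observation should be shared among nearby arms. They also cannot tell whether a minimax strategy is able to profit from a smoother environment at no cost. All three questions require the leading constant of the regret.
\smallskip

\noindent
\textbf{Links with nonparametric statistics.}
For function estimation, the corresponding step was taken by Pinsker~\cite{Pin80}, and by Korostelev~\cite{Kor93} and Donoho~\cite{Don94} for the uniform norm. Zhao~\cite{Zha26} recently obtained an exact constant for the number of samples needed in certified Lipschitz optimization of a flat function. In those problems all observations have the same cost. In ours, the cost of an observation depends on the unknown function. We are not aware of an earlier exact minimax constant for the cumulative regret of Lipschitz bandits.
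\smallskip

\noindent
\textbf{Our contributions.}
We consider the regret guaranteed with probability $1-\delta$. We assume that $L\geq1$, that $\delta\to0$, and that the bounds are $o(T)$. The convergence of $\delta$ may be arbitrarily slow, and the usual choice $\delta=1/T$ is covered.
\begin{itemize}
\item For the Euclidean norm and $d\leq3$, we find the minimax regret up to a factor $1+o(1)$. For $d=1$ it is $\bigl(\frac34LT^2\ln\frac1\delta\bigr)^{1/3}$. A cone on a flat background is asymptotically least favorable.
\item This formula fails for the Euclidean norm when $d\geq4$, and for the supremum norm when $d\geq2$. Hiding the cone on a rippled background then gives a strictly larger lower bound.
\item For the Euclidean norm and $d\leq3$, we find the exact trade-off between a class $\cF_L$ and a much smoother class. For $d=1$, a guarantee $B$ on the latter costs $B+\frac13T\sqrt{L\ln(1/\delta)/B}$ on the former, when $B$ is at most a third of the minimax regret over $\cF_L$. An asymptotically minimax strategy can reduce its regret on the smoother class by the factor $d+2$, and by no larger factor.
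\end{itemize}
We do not determine the exact constant for the expected regret, nor the one for $d\geq4$.

Our strategy builds on the mirror-descent form of INF~\cite{AB10,ABL11}. It uses a bonus as in Exp3.P~\cite{ACFS02}, and unequal weights and penalties in the spirit of~\cite{Lat15}. Kernel estimates of payoffs appear in~\cite{BLE17,KLSZ19}, and estimates optimized at each round in~\cite{LS20}. The first new ingredient is the choice of the kernel: it is the quadratically regularized transport plan~\cite{BSR18} from the current sampling distribution to itself. The second is a geometric inequality, which shows that for $d\leq3$ the uniform distribution asymptotically maximizes the cost of this transport.
\smallskip

\noindent
\textbf{Outline of the paper.}
Section~\ref{sec:set} gives the setting and states the lower bounds, which are proved in the appendix. Section~\ref{sec:main} constructs a strategy that matches them.

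\section{Setting and notation}
\label{sec:set}

The dimension $d$ is fixed. The norm $\|\cdot\|$ is the Euclidean or the supremum norm, and $v_d$ is the volume of its unit ball. An environment assigns to each $x\in[0,1]^d$ a distribution on $[0,1]$ with mean $f(x)$. It belongs to $\cF_L$ if $f$ is $L$--Lipschitz.

At round $t$, the player chooses $X_t$, possibly at random, and receives a payoff $Y_t$ drawn from the distribution of that arm. The regret is
\[
R_T=\sum_{t=1}^T\bigl(\max f-f(X_t)\bigr).
\]
The guarantee of a strategy over $\cF_L$ at level $\delta$ is
\[
Q(L)=\inf\bigl\{r:\ \P(R_T>r)\leq\delta\ \mbox{for all environments in }\cF_L\bigr\}.
\]
The minimax regret $V(L)$ is the infimum of $Q(L)$ over all strategies. Strategies may depend on $T$ and $\delta$. We write $\lambda=\ln(1/\delta)$ and
\[
J=\int_{\R^d}(1-\|x\|)_+^2\dd x=\frac{2v_d}{(d+1)(d+2)}\,,
\qquad
R^\star(L)=T\left(\frac{L^d\lambda}{2JT}\right)^{1/(d+2)}.
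\]
Limits are taken as $T\to\infty$. Both $L$ and $\delta$ may depend on $T$, subject to
\begin{equation}
\label{eq:regime}
L\geq1,\qquad\delta\to0,\qquad R^\star(L)=o(T).
\end{equation}
These conditions imply that $\lambda=o(T)$ and $\sqrt{T\lambda}=o\bigl(R^\star(L)\bigr)$.

\subsection{The minimax lower bound and its constant}

\begin{theorem}
\label{th:LB}
Under~\eqref{eq:regime}, we have $\liminf V(L)/R^\star(L)\geq1$. The inequality is strict for the Euclidean norm when $d\geq4$, and for the supremum norm when $d\geq2$.
\end{theorem}

\subsection{A lower bound when $L$ is not known}

For $0<B\leq R^\star(L)/(d+2)$, let
\[
\Phi(B)=B+\frac{d+1}{d+2}\,R^\star(L)\left(\frac{R^\star(L)}{(d+2)B}\right)^{1/(d+1)}.
\]
This function is decreasing, and equals $R^\star(L)$ at the right end of its domain.

\begin{theorem}
\label{th:LBad}
Assume~\eqref{eq:regime}. Let $1\leq L_0\leq L$ and $0<B\leq R^\star(L)/(d+2)$, possibly depending on $T$, with $\Phi(B)=o(T)$. Every sequence of strategies with $Q(L_0)\leq B$ satisfies $Q(L)\geq(1-o(1))\,\Phi(B)$.
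\end{theorem}

\section{Achieving the optimal constants, with or without knowing $L$}
\label{sec:main}

To estimate $f(x)$ from a payoff observed at $y$, we weight this payoff by some number $K(x,y)$. A wide kernel $K$ has a large bias and a narrow one has a large variance. We first balance these two effects for an arbitrary sampling distribution, and then bound the resulting cost.

\subsection{Some preliminary results on transport kernels}

Let $G$ be the set of the centers of the $N=m^d$ regular bins of $[0,1]^d$. Fix $L\geq1$, $\gamma>0$ and positive weights $(\mu_x)_{x\in G}$ of total mass $p\leq1$. Define
\begin{equation}
\label{eq:T}
\cT(\mu)=\max_{r\in\R^G}\Biggl\{2\sum_x\mu_xr_x-\gamma\sum_{x,y}\mu_x\mu_y\bigl(r_x+r_y-L\|x-y\|\bigr)_+^2\Biggr\}.
\end{equation}
With $r$ the maximizer of least Euclidean norm, the kernel and the bonus are
\begin{align*}
K(x,y)&=2\gamma\bigl(r_x+r_y-L\|x-y\|\bigr)_+\,,\\
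b(x)&=\sum_y\mu_yK(x,y)\left(L\|x-y\|+\frac{K(x,y)}{4\gamma}\right).
\end{align*}
Problem~\eqref{eq:T} is the dual of a quadratically regularized transport problem. We only need the following facts.

\begin{lemma}
\label{lm:kernel}
The maximum in~\eqref{eq:T} is attained. The kernel is symmetric, and
\begin{equation}
\label{eq:marg}
\sum_y\mu_yK(x,y)=1\quad\mbox{for all }x,
\qquad
\sum_x\mu_xb(x)=\cT(\mu)\leq\frac N{4\gamma}\,.
\end{equation}
If moreover $\mu_x\geq\beta/N$ for all $x$, and $\eps\in(0,1]$ satisfies
\begin{equation}
\label{eq:floor}
2\gamma\beta\,\eps^{d+1}\geq\bigl(2\sqrt d\,L\bigr)^d,
\end{equation}
then $r_x\leq\eps$, $K(x,y)\leq4\gamma\eps$ and $0\leq b(x)\leq2\eps$ for all $x,y$.
\end{lemma}

\begin{proof}
Keeping only the terms $x=y$, we bound the objective from above by
$\sum_x\bigl(2\mu_xr_x-4\gamma\mu_x^2(r_x)_+^2\bigr)$.
This is at most $N/(4\gamma)$ and tends to $-\infty$ as $r$ tends to infinity. A maximizer therefore exists, and the first-order condition in $r_x$ is the first identity in~\eqref{eq:marg}.

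Wherever $K(x,y)>0$, we have
\begin{equation}
\label{eq:support}
L\|x-y\|+\frac{K(x,y)}{4\gamma}=r_x+r_y-\frac{K(x,y)}{4\gamma}\,.
\end{equation}
Multiplying by $\mu_x\mu_yK(x,y)$ and summing gives the second identity.

The function $r$ is $L$--Lipschitz. Indeed, if $r_x>r_{x'}+L\|x-x'\|$, then $K(x,\cdot)\geq K(x',\cdot)$, with strict inequality wherever the latter is positive. This contradicts~\eqref{eq:marg}.

Suppose now that $r_x>\eps$ for some $x$. Then $K(x,y)>2\gamma\eps$ whenever $\|x-y\|\leq\eps/(2L)$. This covers all grid points within distance $s=\eps/(2\sqrt dL)$ of $x$ in the supremum norm, and there are at least $Ns^d$ of them. So~\eqref{eq:marg} gives $1>2\gamma\eps\beta s^d$, which contradicts~\eqref{eq:floor}. Hence $r_x\leq\eps$ for all $x$. The bound on $K$ follows, and the one on $b$ comes from~\eqref{eq:support}.
\qed
\end{proof}

The next lemma is the only step of the upper bound that depends on the geometry. Its proof starts from the representation of a truncated power as a mixture of intersection volumes of balls, which underlies Askey's criterion for positive definiteness~\cite{Ask73,Gne99}. The difficulty here is that the radii $r_x$ vary with $x$.

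\begin{lemma}
\label{lm:geom}
Let the norm be Euclidean and $d\leq3$. Under all the assumptions of Lemma~\ref{lm:kernel},
\[
\cT(\mu)\leq\max_{z\geq0}\left\{pz-\frac{\gamma J\,p^2z^{d+2}}{(1+2\eps)^dL^d}\right\}.
\]
\end{lemma}

\begin{proof}
Let $\mathcal B(x,a)$ denote the ball of center $x$ and radius $a$. Let $A(a,a',u)$ be the volume of the intersection of two balls of radii $a,a'>0$ whose centers are at distance $u$.

\emph{Step 1: equal radii.} Define nonnegative measures on $(0,1]$ by
\[
\nu_1=4\dd s,\qquad
\nu_2=\frac{4\dd s}{\pi s\sqrt{1-s^2}}\,,\qquad
\nu_3=\frac2\pi\left(\frac{\dd s}{s^2}+\mathrm{Dirac}_1\right).
\]
With $v_0=1$, they satisfy
\[
v_{d-1}\int_{(t,1]}(s^2-t^2)^{(d-1)/2}\,\nu_d(\mathrm ds)=4(1-t),\qquad0<t<1.
\]
For $d=1$ and $d=3$ this is a direct integration. For $d=2$, write $\sqrt{s^2-t^2}=\int_t^sz(s^2-z^2)^{-1/2}\dd z$, exchange the integrals, and use
\[
\int_z^1\frac{\dd s}{s\sqrt{(s^2-z^2)(1-s^2)}}=\frac\pi{2z}\,.
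\]
For $u\leq2s$ we have $A(s,s,u)=2v_{d-1}\int_{u/2}^s(s^2-t^2)^{(d-1)/2}\dd t$. Therefore $\int A(s,s,u)\,\nu_d(\mathrm ds)=(2-u)_+^2$. By scaling, for all $c>0$,
\begin{equation}
\label{eq:hat}
(2c-u)_+^2=c^{2-d}\int A(sc,sc,u)\,\nu_d(\mathrm ds).
\end{equation}
Taking $c=1$ and $u=\|x\|$, and integrating over $x\in\R^d$, we also get
\begin{equation}
\label{eq:hatint}
2^{d+2}J=\int(v_ds^d)^2\,\nu_d(\mathrm ds).
\end{equation}

\emph{Step 2: unequal radii.} We claim that, with $c=(a+a')/2$,
\begin{equation}
\label{eq:lens}
(aa')^{1-d/2}A(a,a',u)\leq c^{2-d}A(c,c,u).
\end{equation}
The sets $\mathcal B(x,a)\cap\mathcal B(y,a')$ and $\mathcal B(x,a')\cap\mathcal B(y,a)$ have the same volume, and their Minkowski half-sum lies in $\mathcal B(x,c)\cap\mathcal B(y,c)$. The Brunn--Minkowski inequality thus gives $A(a,a',u)\leq A(c,c,u)$. Since $aa'\leq c^2$, this proves~\eqref{eq:lens} for $d\leq2$.

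Let $d=3$. We may assume that $a\neq a'$ and $u\leq2c$. For $u\geq|a-a'|$, the classical formula for the volume of a lens gives
\begin{align*}
A(a,a',u)&=\frac{\pi(2c-u)^2\bigl(u^2+4cu-3(a-a')^2\bigr)}{12u}\\
&=\left(1-\frac{3(a-a')^2}{u^2+4cu}\right)A(c,c,u)\ \leq\ \frac{aa'}{c^2}\,A(c,c,u),
\end{align*}
where we used $u^2+4cu\leq12c^2$. The inequality extends to $u<|a-a'|$, because there $A(a,a',\cdot)$ is constant while $A(c,c,\cdot)$ is nonincreasing. As $aa'/c^2\leq\sqrt{aa'}/c$, this proves~\eqref{eq:lens}.

\emph{Step 3: a sum of squares.} Put $a_x=r_x/L$, and restrict all sums below to the points with $r_x>0$. For $w\in\R^d$, let
\[
F_s(w)=\sum_x\mu_x\,a_x^{1-d/2}\,\mathbf 1\bigl\{w\in\mathcal B(x,sa_x)\bigr\}.
\]
By~\eqref{eq:hat}, and by~\eqref{eq:lens} applied to the radii $sa_x$ and $sa_y$,
\[
\sum_{x,y}\mu_x\mu_y\bigl(a_x+a_y-\|x-y\|\bigr)_+^2\geq\int\!\!\int_{\R^d}F_s(w)^2\dd w\ \nu_d(\mathrm ds).
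\]
Since $a_x\leq\eps$, the function $F_s$ is supported in a cube of volume $(1+2\eps)^d$. Let $z=(2/p)\sum_x\mu_xr_x$. By the Cauchy--Schwarz inequality, identity~\eqref{eq:hatint}, and then Jensen's inequality, the right-hand side is at least
\[
\frac{2^{d+2}J}{(1+2\eps)^d}\Biggl(\sum_x\mu_xa_x^{1+d/2}\Biggr)^{\!2}
\geq\frac{J\,p^2(z/L)^{d+2}}{(1+2\eps)^d}\,.
\]
The double sum in~\eqref{eq:T} is at least $L^2$ times this quantity, and the linear term is at most $pz$.
\qed
\end{proof}

\subsection{A strategy based on transport}

The strategy is given in Figure~\ref{fig:strat}. It keeps one grid for each candidate Lipschitz constant, so there is a single grid when $L$ is known. Its update uses
\[
D(u,\mu)=\sum_x\frac{(\sqrt{u_x}-\sqrt{\mu_x})^2}{\sqrt{\mu_x}}\,,
\]
which is the Bregman divergence of $\mu\mapsto-2\sum_x\sqrt{\mu_x}$.

\begin{figure}[t]
\rule{\linewidth}{.5pt}
{\small
\emph{Parameters}: the horizon $T$ and, for each $i=1,\ldots,n$,
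\begin{itemize}
\item a candidate constant $L_i\geq1$ and a regularization parameter $\gamma_i>0$;
\item a grid $G_i$ of $N_i=m_i^d$ bin centers, and a penalty $c_i\in[0,1]$;
\item an initial mass $\alpha_i$ and a minimal mass $\beta_i\in(0,\alpha_i]$, where $\sum_i\alpha_i=1$.
\end{itemize}

\emph{Initialization}: let $\mathcal M$ be the set of probability vectors $\mu$ on the disjoint union of the grids such that $\mu_x\geq\beta_i/N_i$ on each $G_i$. Set $\mu_{1,x}=\alpha_i/N_i$ on $G_i$.
\medskip

\emph{For $t=1,\ldots,T$}:
\begin{enumerate}
\item On each $G_i$, compute the kernel $K_t$ and the bonus $b_t$ associated with $L_i$, $\gamma_i$ and the restriction of $\mu_t$ to $G_i$. Set $K_t=0$ between different grids.
\item Draw $X_t$ from $\mu_t$, pull this arm, and observe $Y_t$.
\item For all $i$ and $x\in G_i$, set $g_t(x)=K_t(x,X_t)\,(Y_t-1/2)+b_t(x)-c_i$.
\item Let $\mu_{t+1}$ maximize $\langle u,g_t\rangle-\sqrt T\,D(u,\mu_t)$ over $u\in\mathcal M$.
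\end{enumerate}
}
\rule{\linewidth}{.5pt}
\caption{\label{fig:strat} The transport strategy.}
\end{figure}

For $\mu\in\mathcal M$, let $p_k(\mu)$ be the mass of $G_k$, and let $\cT_k(\mu)$ be the value~\eqref{eq:T} on this grid. We set
\[
W_k=\sup_{\mu\in\mathcal M}\Bigl\{\cT_k(\mu)+2\sqrt{N_k\,p_k(\mu)/T}-c_k\,p_k(\mu)\Bigr\}.
\]
We also denote by $\rho_i$ the largest distance from a point of $[0,1]^d$ to $G_i$. The following bound is nonasymptotic, and holds for both norms and all $d$.

\begin{lemma}
\label{lm:regret}
Let $\eps\in(0,1/16]$ and assume that $\lambda'=\ln(3/\delta)\leq T$. Suppose that, for all $k$, we have $\gamma_k\leq T$ and that $(L_k,\gamma_k,\beta_k)$ satisfies~\eqref{eq:floor}. Then, for all $i$,
\begin{multline*}
Q(L_i)\leq T\Bigl(c_i+\sum_kW_k\Bigr)+(1+4\eps)\frac{\gamma_i\lambda'}2+TL_i\rho_i+3T\sum_k\beta_k\\
+\sqrt{TN_i/\alpha_i}+2\sum_k\sqrt{TN_k\alpha_k}+6\sqrt{T\lambda'}\,.
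\end{multline*}
\end{lemma}

\begin{proof}
Fix an environment in $\cF_{L_i}$ and a point $x^\circ\in G_i$ with $f(x^\circ)\geq\max f-L_i\rho_i$. Write $\xi_t=Y_t-1/2$ and $\beta=\sum_k\beta_k$. Let $\E_t$ be the expectation given the first $t-1$ rounds.

\emph{Step 1: the estimates at $x^\circ$ are optimistic.} Let $\theta=2/\bigl((1+4\eps)\gamma_i\bigr)$ and $\kappa_t=K_t(x^\circ,X_t)$. Lemma~\ref{lm:kernel} gives $|\theta\kappa_t\xi_t|\leq4\eps$. We use $e^z\leq1+z+(1+|z|)z^2/2$ for $|z|\leq1$, together with $\xi_t^2\leq1/4$, to get
\begin{align*}
\ln\E_t\,e^{-\theta\kappa_t\xi_t}
&\leq-\theta\,\E_t[\kappa_t\xi_t]+\frac\theta{4\gamma_i}\,\E_t[\kappa_t^2]\\
&\leq-\theta\bigl(f(x^\circ)-1/2-b_t(x^\circ)\bigr).
\end{align*}
The second inequality follows from~\eqref{eq:marg} and $f(y)\geq f(x^\circ)-L_i\|x^\circ-y\|$. By Markov's inequality for the resulting exponential supermartingale, with probability at least $1-\delta/3$,
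\begin{equation}
\label{eq:opt}
\sum_tg_t(x^\circ)\geq S:=T\bigl(f(x^\circ)-1/2-c_i\bigr)-\lambda'/\theta\,.
\end{equation}

\emph{Step 2: mirror descent.} By~\eqref{eq:marg} and the symmetry of $K_t$,
\begin{equation}
\label{eq:mean}
\langle\mu_t,g_t\rangle=\xi_t+\sum_k\bigl(\cT_k(\mu_t)-c_k\,p_k(\mu_t)\bigr).
\end{equation}
For the same reason $\mu_{t,x}K_t(x,y)\leq1$, and hence
\begin{equation}
\label{eq:small}
\sqrt{\mu_{t,x}}\,K_t(x,y)\leq\sqrt{K_t(x,y)}\leq\sqrt{4T\eps}\leq\sqrt T/2\,.
\end{equation}
In particular, $\sqrt{\mu_{t,x}}\,g_t(x)\leq\sqrt T/4+2\eps\leq\sqrt T/2$.

The optimality condition for $\mu_{t+1}$ gives, for all $u\in\mathcal M$,
\begin{multline*}
\langle u-\mu_t,g_t\rangle\leq\sqrt T\bigl(D(u,\mu_t)-D(u,\mu_{t+1})\bigr)\\
+\langle\mu_{t+1}-\mu_t,g_t\rangle-\sqrt T\,D(\mu_{t+1},\mu_t).
\end{multline*}
Write $\sqrt{\mu_{t+1,x}}=(1+z)\sqrt{\mu_{t,x}}$. The contribution of $x$ to the last line is
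\[
\mu_{t,x}\,g_t(x)\,(2z+z^2)-\sqrt{T\mu_{t,x}}\,z^2\leq\frac{2\,\mu_{t,x}^{3/2}\,g_t(x)^2}{\sqrt T}\,.
\]
Moreover, $g_t(x)^2\leq K_t(x,X_t)^2/2+2$. With $Z_t=\sum_x\mu_{t,x}^{3/2}K_t(x,X_t)^2$, we obtain
\begin{equation}
\label{eq:md}
\sum_t\langle u-\mu_t,g_t\rangle\leq\sqrt T\,D(u,\mu_1)+\sum_t\frac{Z_t}{\sqrt T}+4\sqrt T\,.
\end{equation}

\emph{Step 3: the comparison vector.} Let $\ell_x=\beta_k/N_k$ for $x\in G_k$. Take $u=\ell+(1-\beta)e$, where $e$ is the unit mass at $x^\circ$. Since $\ell\leq\mu_1$,
\begin{equation}
\label{eq:div}
D(u,\mu_1)\leq\sum_x\left(\frac{u_x}{\sqrt{\mu_{1,x}}}+\sqrt{\mu_{1,x}}\right)\leq\sqrt{N_i/\alpha_i}+2\sum_k\sqrt{N_k\alpha_k}\,.
\end{equation}
The variable $Z_t'=\sum_x\ell_xK_t(x,X_t)$ lies in $[0,1]$ and has conditional mean $\beta$. We have $\langle\ell,g_t\rangle\geq-Z_t'/2-\beta$ and $S\leq T/2$. So, on the event~\eqref{eq:opt},
\begin{equation}
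\label{eq:comp}
\sum_t\langle u,g_t\rangle\geq S-\frac32\,\beta T-\sum_t\frac{Z_t'}2\,.
\end{equation}

\emph{Step 4: the random remainders.} By~\eqref{eq:marg} and~\eqref{eq:small}, $Z_t\leq\sqrt T/2$. Using again $\mu_{t,x}K_t(x,y)\leq1$, we also have
\[
\E_tZ_t\leq\sum_x\sqrt{\mu_{t,x}}\leq\sum_k\sqrt{N_k\,p_k(\mu_t)}\,.
\]
Thus $U_t=Z_t/\sqrt T+Z_t'/2$ lies in $[0,1]$, so that $\E_te^{U_t}\leq\exp(2\,\E_tU_t)$. With probability at least $1-\delta/3$,
\[
\sum_tU_t\leq\sum_t\sum_k2\sqrt{N_k\,p_k(\mu_t)/T}+\beta T+\lambda'.
\]
Combining this with~\eqref{eq:mean}, \eqref{eq:md} and~\eqref{eq:comp} yields
\[
\sum_t\bigl(f(x^\circ)-Y_t\bigr)\leq T\Bigl(c_i+\sum_kW_k\Bigr)+\frac{\lambda'}\theta+3\beta T+\sqrt T\,D(u,\mu_1)+4\sqrt T+\lambda'.
\]
Finally, the Hoeffding--Azuma inequality gives $\sum_t\bigl(Y_t-f(X_t)\bigr)\leq\sqrt{T\lambda'/2}$ with probability at least $1-\delta/3$. We conclude by a union bound, using~\eqref{eq:div} and $1\leq\lambda'\leq T$.
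\qed
\end{proof}

We can now match both lower bounds.

\begin{theorem}
\label{th:main}
Let the norm be Euclidean, let $d\leq3$, and assume~\eqref{eq:regime}.
\begin{enumerate}
\item[(a)] The minimax regret satisfies
\[
V(L)=(1+o(1))\,C_d\,L^{d/(d+2)}\,T^{(d+1)/(d+2)}\,\bigl(\ln(1/\delta)\bigr)^{1/(d+2)},
\]
where $C_1=(3/4)^{1/3}$, $C_2=(3/\pi)^{1/4}$ and $C_3=\bigl(15/(4\pi)\bigr)^{1/5}$. In other words, $V(L)=(1+o(1))R^\star(L)$.
\item[(b)] Let $L_0\geq1$ and $0<B\leq R^\star(L)/(d+2)$, with $R^\star(L_0)=o(B)$ and $\Phi(B)=o(T)$. The infimum of $Q(L)$ over the strategies such that $Q(L_0)\leq B$ equals $(1+o(1))\,\Phi(B)$.
\end{enumerate}
\end{theorem}

\begin{remark}
The upper bounds remain true if the environment changes at each round, along a sequence of elements of the class that is fixed in advance, and the regret is measured against the best single arm. In the proof of Lemma~\ref{lm:regret}, it suffices to replace $f$ by $f_t$ and to take $x^\circ$ nearest to a maximizer of $\sum_tf_t$. For the Euclidean norm and $d\leq3$, such an oblivious adversary is therefore no stronger, to first order, than a fixed environment.
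\end{remark}

\begin{proof}
The lower bounds are Theorems~\ref{th:LB} and~\ref{th:LBad}. Both upper bounds follow from one statement. Let $n$ be fixed, and let the $L_i$ and $\alpha_i$ be such that
\[
h_i=\alpha_i^{-1/(d+2)}R^\star(L_i)/T\longrightarrow0.
\]
We show that the other parameters can be chosen so that, for all $i$,
\begin{equation}
\label{eq:general}
Q(L_i)\leq(1+o(1))\,\frac T{d+2}\Bigl((d+1)h_i+\sum_k\alpha_kh_k\Bigr).
\end{equation}

Fix $\eps\in(0,1/16]$. Note that $L_i^d=2JT\alpha_ih_i^{d+2}/\lambda$, and set
\begin{gather*}
\gamma_i=\frac{2Th_i}{(d+2)\lambda}=\frac{L_i^d}{(d+2)J\alpha_ih_i^{d+1}}\,,
\qquad
m_i=\left\lceil\frac{L_i}{\eps h_i}\right\rceil,\\
\beta_i=\eps\alpha_ih_i\,,
\qquad
c_i=(1+3\eps)\frac{d\,h_i}{d+2}\,.
\end{gather*}
Then $\gamma_i\beta_i/L_i^d$ is a constant times $h_i^{-d}$, so~\eqref{eq:floor} holds for large $T$. So do the other requirements of Figure~\ref{fig:strat} and Lemma~\ref{lm:regret}. Since $\lambda\to\infty$,
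\begin{equation}
\label{eq:N}
N_i=O\bigl((L_i/h_i)^d\bigr)=O\bigl(T\alpha_ih_i^2/\lambda\bigr)=o\bigl(T\alpha_ih_i^2\bigr).
\end{equation}
For $\mu\in\mathcal M$ and $p=p_i(\mu)$, Lemma~\ref{lm:geom} gives
\begin{align*}
\cT_i(\mu)&\leq\max_{z\geq0}\left\{pz-\frac{p^2z^{d+2}}{(d+2)(1+2\eps)^d\alpha_ih_i^{d+1}}\right\}\\
&\leq(1+2\eps)\,\frac{d+1}{d+2}\,h_i\,\alpha_i^{1/(d+1)}p^{d/(d+1)}
\ \leq\ (1+2\eps)\,\frac{h_i(\alpha_i+d\,p)}{d+2}\,.
\end{align*}
The last step is the inequality of arithmetic and geometric means. By~\eqref{eq:N}, we also have $2\sqrt{N_ip/T}=o\bigl(h_i(\alpha_i+p)\bigr)$, uniformly in $p$. Hence, for large $T$,
\[
W_i\leq(1+3\eps)\,\frac{\alpha_ih_i}{d+2}\,.
\]

We substitute these values into Lemma~\ref{lm:regret}. We have $\gamma_i\lambda'/2=(1+o(1))Th_i/(d+2)$ and $L_i\rho_i\leq\eps h_i$. By~\eqref{eq:N}, the three square-root terms are $o\bigl(Th_i+T\sum_k\alpha_kh_k\bigr)$. This proves~\eqref{eq:general} with the factor $1+O(\eps)+o(1)$. Letting $\eps$ tend to $0$ slowly enough with $T$ gives~\eqref{eq:general} itself.

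Part~(a) is the case $n=1$. For part~(b), put
\begin{equation}
\label{eq:alpha}
\alpha=\left(\frac{(d+2)B}{R^\star(L)}\right)^{(d+2)/(d+1)}\leq1,
\qquad
h=\alpha^{-1/(d+2)}\,\frac{R^\star(L)}T\,.
\end{equation}
Then
\begin{equation}
\label{eq:param}
B=\frac{T\alpha h}{d+2}\,,\qquad\Phi(B)=\frac{Th\,(d+1+\alpha)}{d+2}\,,
\end{equation}
and in particular $h\to0$. Fix $\eta\in(0,1)$. Give the mass $(1-\eta)\alpha$ to $L$, and the remaining mass, which is at least $\eta$, to $L_0$. The value of $Th_i$ associated with $L_0$ is $o(B)$. So~\eqref{eq:general} gives
\begin{align*}
Q(L_0)&\leq\bigl((1-\eta)^{(d+1)/(d+2)}+o(1)\bigr)B,\\
Q(L)&\leq\bigl((1-\eta)^{-1/(d+2)}+o(1)\bigr)\Phi(B).
\end{align*}
The first bound is at most $B$ for large $T$. It remains to let $\eta$ tend to $0$ slowly.
\qed
\end{proof}

\begin{remark}
For the supremum norm, which is the one used in~\cite{BSY11}, Theorem~\ref{th:main} settles the case $d=1$. For every $d\geq2$, under~\eqref{eq:regime},
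\[
1<\liminf\frac{V(L)}{R^\star(L)}\leq\limsup\frac{V(L)}{R^\star(L)}\leq1+\sqrt{\frac2{(d+1)(d+2)}}\,.
\]
For the upper bound, let $h=R^\star(L)/T$ and apply Lemma~\ref{lm:regret} with $n=1$, $m=\lceil L/(2h)\rceil$, $c=0$, $\beta=\eps h$ and $\gamma=\sqrt{TN/(2\lambda)}$. Here
\[
N=(1+o(1))\,\frac{4Th^2}{(d+1)(d+2)\lambda}\,.
\]
So $\gamma$ has order $Th/\lambda$, and~\eqref{eq:floor} holds as above. The bound $\cT\leq N/(4\gamma)$ gives $Q(L)\leq Th+\sqrt{TN\lambda/2}+(O(\eps)+o(1))\,Th$, and $\eps$ is arbitrary.
\end{remark}

\begin{thebibliography}{KLSZ19}

\bibitem[AB10]{AB10} J.-Y. Audibert and S. Bubeck. Regret bounds and minimax policies under partial monitoring. \emph{JMLR}, 11, 2010.

\bibitem[ABL11]{ABL11} J.-Y. Audibert, S. Bubeck, and G. Lugosi. Minimax policies for combinatorial prediction games. In \emph{COLT}, 2011.

\bibitem[ACFS02]{ACFS02} P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM J. Comput.}, 32, 2002.

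\bibitem[Agr95]{Agr95} R. Agrawal. The continuum-armed bandit problem. \emph{SIAM J. Control Optim.}, 33, 1995.

\bibitem[Ask73]{Ask73} R. Askey. Radial characteristic functions. Technical report, Mathematics Research Center, University of Wisconsin, 1973.

\bibitem[BLE17]{BLE17} S. Bubeck, Y. T. Lee, and R. Eldan. Kernel-based methods for bandit convex optimization. In \emph{STOC}, 2017.

\bibitem[BMSS11]{HOO} S. Bubeck, R. Munos, G. Stoltz, and Cs. Szepesv\'ari. $\mathcal X$-armed bandits. \emph{JMLR}, 12, 2011.

\bibitem[BSR18]{BSR18} M. Blondel, V. Seguy, and A. Rolet. Smooth and sparse optimal transport. In \emph{AISTATS}, 2018.

\bibitem[BSY11]{BSY11} S. Bubeck, G. Stoltz, and J. Y. Yu. Lipschitz bandits without the Lipschitz constant. In \emph{ALT}, 2011. arXiv:1105.5041.

\bibitem[Don94]{Don94} D. Donoho. Asymptotic minimax risk for sup-norm loss: solution via optimal recovery. \emph{Probab. Theory Related Fields}, 99, 1994.

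\bibitem[GL16]{GL16} S. Gerchinovitz and T. Lattimore. Refined lower bounds for adversarial bandits. In \emph{NIPS}, 2016.

\bibitem[Gne99]{Gne99} T. Gneiting. Radial positive definite functions generated by Euclid's hat. \emph{J. Multivariate Anal.}, 69, 1999.

\bibitem[Had19]{Had19} H. Hadiji. Polynomial cost of adaptation for $\mathcal X$-armed bandits. In \emph{NeurIPS}, 2019. arXiv:1905.10221.

\bibitem[Kle04]{Kle04} R. Kleinberg. Nearly tight bounds for the continuum-armed bandit problem. In \emph{NIPS}, 2004.

\bibitem[KLSZ19]{KLSZ19} A. Krishnamurthy, J. Langford, A. Slivkins, and C. Zhang. Contextual bandits with continuous actions: smoothing, zooming, and adapting. In \emph{COLT}, 2019.

\bibitem[Kor93]{Kor93} A. Korostelev. An asymptotically minimax regression estimator in the uniform norm up to exact constant. \emph{Theory Probab. Appl.}, 38, 1993.

\bibitem[KSU08]{KSU08} R. Kleinberg, A. Slivkins, and E. Upfal. Multi-armed bandits in metric spaces. In \emph{STOC}, 2008.

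\bibitem[Lat15]{Lat15} T. Lattimore. The Pareto regret frontier for bandits. In \emph{NIPS}, 2015.

\bibitem[LC18]{LC18} A. Locatelli and A. Carpentier. Adaptivity to smoothness in $\mathcal X$-armed bandits. In \emph{COLT}, 2018.

\bibitem[LS20]{LS20} T. Lattimore and Cs. Szepesv\'ari. Exploration by optimisation in partial monitoring. In \emph{COLT}, 2020.

\bibitem[OL26]{OL26} Y. Ozaki and C. Liu. Cumulative regret analysis of the Piyavskii--Shubert algorithm in Lipschitz bandits. arXiv:2611.40477, 2026.

\bibitem[Pin80]{Pin80} M. Pinsker. Optimal filtering of square-integrable signals in Gaussian noise. \emph{Probl. Inf. Transm.}, 16, 1980.

\bibitem[Zha26]{Zha26} R. Zhao. The instance-dependent price of certified Lipschitz optimization. arXiv:2612.00986, 2026.

\end{thebibliography}

\appendix

\section{Proofs of Theorems~\ref{th:LB} and~\ref{th:LBad}}

All payoffs in this appendix are Bernoulli, and a strategy is fixed for each $T$. Given an $L$--Lipschitz background $f_0$ and a height $H$, we set, for $x\in[0,1]^d$,
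\[
\varphi_x(y)=\bigl(H-L\|y-x\|-f_0(y)\bigr)_+\,.
\]
The function $f_0+\varphi_x$ is the maximum of $f_0$ and of a cone. It is thus $L$--Lipschitz, and its largest value is at least $H$. We write $\P_{f_0}$ and $\P_x$ for the laws of the play under $f_0$ and under $f_0+\varphi_x$.

\subsection{A change of measure}

High-probability lower bounds for finitely many arms were obtained by a change of measure in~\cite{GL16}. The following version loses nothing in the leading constant.

\begin{lemma}
\label{lm:change}
Fix $q,\eps\in(0,1)$. Assume that $\delta\to0$, that $H\to1/2$, and that $f_0\to1/2$ uniformly. Let $\nu$ be a probability measure on $[0,1]^d$, let $r\in\R$, and let $\Omega$ be an event with $\P_{f_0}(\Omega)\geq q$ on which
\[
2\sum_t\int\varphi_x(X_t)^2\,\nu(\mathrm dx)\leq(1-\eps)\lambda
\qquad\mbox{and}\qquad
\sum_t\bigl(H-f_0(X_t)\bigr)\geq r\,.
\]
Then $Q(L)\geq r-\sqrt{T\lambda}$ for large $T$.
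\end{lemma}

\begin{proof}
Let $I_x=2\sum_t\varphi_x(X_t)^2$. On $\Omega$, Markov's inequality shows that the set of $x$ with $I_x\leq(1-\eps/2)\lambda$ has $\nu$--measure at least $\eps/2$. By Fubini's theorem, there is an $x$ such that
\[
\Omega'=\Omega\cap\bigl\{I_x\leq(1-\eps/2)\lambda\bigr\}
\]
has $\P_{f_0}$--probability at least $q\eps/2$.

The log-likelihood ratio $\ln(\mathrm d\P_{f_0}/\mathrm d\P_x)$ is a sum of $T$ terms. All the means tend to $1/2$. So, under $\P_{f_0}$ and given the past and $X_t$, the $t$--th term has mean at most $(2+o(1))\varphi_x(X_t)^2$ and variance at most $5\varphi_x(X_t)^2$.

Stop the martingale of the centered terms just before $2\sum_{s\leq t}\varphi_x(X_s)^2$ exceeds $\lambda$. This does not modify it on $\Omega'$, and its variance is then at most $3\lambda$. By Chebyshev's inequality, it exceeds $\eps\lambda/8$ with probability $o(1)$.

The log-likelihood ratio is therefore at most $(1-\eps/4)\lambda$ on a part of $\Omega'$ of probability at least $q\eps/4$. Hence, for large $T$,
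\[
\P_x(\Omega')\geq\frac{q\eps}4\,e^{-(1-\eps/4)\lambda}>\delta\,.
\]
On $\Omega'$, the Cauchy--Schwarz inequality gives $\sum_t\varphi_x(X_t)\leq\sqrt{T\lambda}$. The regret against $f_0+\varphi_x$ is thus at least $r-\sqrt{T\lambda}$.
\qed
\end{proof}

\subsection{Flat backgrounds}

\begin{proof}[of the first claim of Theorem~\ref{th:LB}]
Let $h=R^\star(L)/T$ and fix $\eps\in(0,1)$. Take $f_0=1/2$, $H=1/2+(1-\eps)h$, and $\nu$ uniform. For every sequence of arms,
\[
2\sum_t\int\varphi_x(X_t)^2\dd x\leq\frac{2TJ\bigl((1-\eps)h\bigr)^{d+2}}{L^d}=(1-\eps)^{d+2}\lambda\,.
\]
Lemma~\ref{lm:change} gives $Q(L)\geq(1-\eps-o(1))\,Th$, and $\eps$ is arbitrary.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:LBad}]
As in~\cite{LC18,Had19}, we add to the background a smooth peak that makes exploration costly. Define $\alpha$ and $h$ by~\eqref{eq:alpha}, so that $h\to0$. Let $g=h/(d+2)$ and
\[
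f_0(y)=1/2+\bigl(g-L_0\|y\|\bigr)_+\,.
\]
Let $M$ be the number of rounds with $f_0(X_t)=1/2$. Each of them costs $g$ against $f_0$, which is $L_0$--Lipschitz. By~\eqref{eq:param}, we therefore have $M\leq B/g=\alpha T$ with $\P_{f_0}$--probability at least $1-\delta$.

Fix $\eps<1$ such that $1/\eps$ is an integer. For large $T$, there is an $s\in\{\eps,2\eps,\ldots,1\}$ such that
\[
\Omega=\bigl\{(s-\eps)\alpha T\leq M\leq s\alpha T\bigr\}
\]
has probability at least $\eps/2$. Put $a=(1-\eps)hs^{-1/(d+2)}$ and $H=1/2+a$. Let $\nu$ be uniform on the set of $x\in[0,1]^d$ with $\|x\|\geq g/L_0+a/L$, which has volume $1-o(1)$. For these $x$, the function $\varphi_x$ vanishes wherever $f_0>1/2$. Thus, on $\Omega$,
\[
2\sum_t\int\varphi_x(X_t)^2\,\nu(\mathrm dx)\leq(1+o(1))\,\frac{2s\alpha TJa^{d+2}}{L^d}=(1+o(1))(1-\eps)^{d+2}\lambda\,.
\]
By convexity, $hs^{-1/(d+2)}\geq h+g(1-s)\geq h+g\alpha(1-s)$. So, on $\Omega$,
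\[
\frac1T\sum_t\bigl(H-f_0(X_t)\bigr)\geq a-g+g\alpha(s-\eps)\geq h-g+g\alpha-3\eps h\,.
\]
By~\eqref{eq:param}, $T(h-g+g\alpha)=\Phi(B)$ and $Th\leq2\Phi(B)$. Lemma~\ref{lm:change} gives $Q(L)\geq(1-6\eps-o(1))\,\Phi(B)$, and $\eps$ is arbitrarily small.
\qed
\end{proof}

\subsection{Rippled backgrounds}

The strict inequality in Theorem~\ref{th:LB} comes from the zeros of
\[
P(s)=\int_{\R^d}(1-\|x\|)_+^2\cos(sx_1)\dd x\,.
\]

\begin{lemma}
\label{lm:zero}
For the Euclidean norm with $d\geq4$, and for the supremum norm with $d\geq2$, there exist $s>0$ and an integer $j\geq1$ such that $P(s)=0$, $P'(s)\neq0$ and $P(js)P(2js)\neq0$.
\end{lemma}

\begin{proof}
We have $(1-\|x\|)_+^2=\int_0^12(1-r)\mathbf 1\{\|x\|\leq r\}\dd r$. Hence
\[
P(s)=\int_{-1}^1\psi(t)\cos(st)\dd t,\qquad\psi(t)=\int_{|t|}^12(1-r)\,\Sigma(r,t)\dd r\,,
\]
where $\Sigma(r,t)$ equals $v_{d-1}(r^2-t^2)^{(d-1)/2}$ for the Euclidean norm and $(2r)^{d-1}$ for the supremum norm. We first show that there are constants $k$, $\omega$ and $C\neq0$ such that, as $s\to\infty$,
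\begin{equation}
\label{eq:asym}
s^kP(s)=C\cos(s-\omega)+o(1),\qquad s^kP'(s)=-C\sin(s-\omega)+o(1).
\end{equation}

For the supremum norm, $P(s)=(2^{d+1}/s)\int_0^1(1-r)r^{d-1}\sin(sr)\dd r$. As $d\geq2$, two integrations by parts give~\eqref{eq:asym} with $k=3$ and $\omega=\pi/2$.

For the Euclidean norm, expand $(1-\|x\|)^2$ in powers of $1-\|x\|^2$ near the unit sphere. This gives
\[
(1-\|x\|)_+^2=\sum_{l=2}^{d+1}e_l\,(1-\|x\|^2)_+^l-2\|x\|\chi(x)+E(x).
\]
Here $e_2=1/4$, the function $\chi$ is a smooth cutoff equal to $1$ near the origin, and $E$ is compactly supported and of class $C^{d+1}$. The Fourier transforms of the last two terms are $O(s^{-d-1})$, and so are their derivatives. For $\|x\|\chi(x)$, this follows from a dyadic decomposition around the origin.

The transform of $(1-\|x\|^2)_+^l$ is a positive multiple of $s^{-n}\mathcal J_n(s)$, where $n=d/2+l$ and $\mathcal J_n$ is the Bessel function. We use the classical formulas
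\begin{gather*}
\mathcal J_n(s)=\sqrt{\frac2{\pi s}}\Bigl(\cos\bigl(s-\tfrac{n\pi}2-\tfrac\pi4\bigr)+O(1/s)\Bigr),\\
\bigl(s^{-n}\mathcal J_n(s)\bigr)'=-s^{-n}\mathcal J_{n+1}(s).
\end{gather*}
Since $d\geq4$, we have $(d+5)/2<d+1$, so the term $l=2$ dominates. This gives~\eqref{eq:asym} with $k=(d+5)/2$ and $\omega=(d+5)\pi/4$.

By~\eqref{eq:asym}, $P$ has a simple zero within $o(1)$ of each large zero of $\cos(\cdot-\omega)$. If $\cos\omega\neq0$, take any such simple zero $s$, and then a large $j$ such that $js$ is close to $2\pi\mathbb Z$.

Suppose that $\cos\omega=0$. In the Euclidean case, $d$ is then odd. So, for both norms, $\psi$ is a nonconstant polynomial on $[0,1]$, and it cannot be a trigonometric polynomial on $[-1,1]$. Hence $P(n\pi)\neq0$ for infinitely many integers $n$. The zeros found above are asymptotic to the points $n\pi$, so one of them, say $s$, satisfies $\sin(2s)\neq0$.

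It follows that $\sin(2js)$ does not tend to $0$ as $j\to\infty$. Since $|\sin(js)|\geq|\sin(2js)|/2$, both sines stay away from $0$ along a subsequence. By~\eqref{eq:asym}, any large $j$ in this subsequence is suitable.
\qed
\end{proof}

\begin{proof}[of the second claim of Theorem~\ref{th:LB}]
Let $s$ and $j$ be given by Lemma~\ref{lm:zero}. Put $h=R^\star(L)/T$ and $u(y)=sLy_1/h$. For a small constant $\tau\in(0,1/s]$, we take
\[
f_0(y)=1/2+\tau h\cos u(y),\qquad H=1/2+ah,
\]
with $a$ close to $1$. The background $f_0$ is $L$--Lipschitz. With $\Delta(y)=a-\tau\cos u(y)>0$, we have $\varphi_x(y)=\bigl(h\Delta(y)-L\|x-y\|\bigr)_+$.

We write $[F]=\frac1T\sum_tF(X_t)$ for the average of a function over the arms played, and we let
\[
\Gamma_l=\bigl[\Delta^{d+2}\,P(ls\Delta)\cos(lu)\bigr].
\]
Consider the six probability measures $\nu$ on $[0,1]^d$ with densities proportional to $1\pm\cos(lu)$, where $l\in\{1,j,2j\}$. Their normalizing constants tend to $1$. Extending the integral in $x$ to $\R^d$ and changing variables, we get
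\begin{equation}
\label{eq:ripple}
2\sum_t\int\varphi_x(X_t)^2\,\nu(\mathrm dx)\leq(1+o(1))\,\frac\lambda J\,(\Gamma_0\pm\Gamma_l).
\end{equation}

Fix a sequence of arms. Let $w=[\cos u]$ and $\sigma^2=[(\cos u-w)^2]$, and evaluate the $\Gamma_l$ at $a=1+\tau w$. Then $\Delta=1+\tau(w-\cos u)$. Taylor expansions give, uniformly over all $T$ and all sequences of arms,
\begin{gather*}
\Gamma_0=J+O(\tau^2),\qquad
\Gamma_1=-\tau sP'(s)\,\sigma^2+O(\tau^2),\\
\Gamma_l=P(ls)\,[\cos(lu)]+O(\tau)\quad\mbox{for }l\in\{j,2j\}.
\end{gather*}

Let $\mathsf T_l$ be the Chebyshev polynomial, so that $\cos(lu)=\mathsf T_l(\cos u)$. It is $l^2$--Lipschitz on $[-1,1]$, and therefore $\bigl|[\cos(lu)]-\mathsf T_l(w)\bigr|\leq l^2\sigma$. Since $\mathsf T_{2j}=2\mathsf T_j^2-1$, one of $|\mathsf T_j(w)|$ and $|\mathsf T_{2j}(w)|$ is at least $1/2$. So either $\sigma>1/(16j^2)$, or $\bigl|[\cos(lu)]\bigr|\geq1/4$ for some $l\in\{j,2j\}$.

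In both cases, $\max_{l\in\{1,j,2j\}}|\Gamma_l|\geq c\tau$ for small $\tau$, where $c>0$ depends only on $d$ and on the norm. We fix $\tau$ so small that one of the six numbers $\Gamma_0\pm\Gamma_l$ is always at most $J-c\tau/2$.

The $\Gamma_l$ are Lipschitz functions of $a$ near $1$, uniformly over the sequences of arms. Hence there is a constant $\eps>0$ with the following property. For every sequence of arms, there is an
\[
a\in\eps\mathbb Z\cap[\,1+\tau w+\eps,\ 1+\tau w+2\eps\,]
\]
for which one of the six numbers $\Gamma_0\pm\Gamma_l$ is at most $(1-2\eps)J$. For this value of $a$,
\[
\sum_t\bigl(H-f_0(X_t)\bigr)=Th\,(a-\tau w)\geq(1+\eps)\,Th\,.
\]
The number of possible pairs $(a,\nu)$ is bounded independently of $T$. So one deterministic pair satisfies both inequalities on an event whose $\P_{f_0}$--probability is bounded away from $0$. By~\eqref{eq:ripple} and Lemma~\ref{lm:change}, $Q(L)\geq(1+\eps-o(1))\,R^\star(L)$.
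\qed
\end{proof}

\end{document}
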